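\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\res}{\,\llcorner\,}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Edges Must Come from the Noise:\\ Functional Rectified Flow for Discontinuous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rectified flow extends to Hilbert spaces with an arbitrary noise distribution, provided that its ODE is well posed. We ask whether the noise can always be chosen to meet this condition, and we answer the question for images with edges at random positions. For every noise distribution on $L^2$, we prove that a deterministic rectified flow neither creates nor moves an edge before the final time. Under any Gaussian noise, the edges of the output are exactly independent of the seed, and the samples generated from a fixed seed do not converge as the resolution grows. For images with finitely many gray levels, no noise distribution on $L^2$, Gaussian or not, gives a well-posed flow. We also identify two remedies. If the contrast is random with a Lipschitz density, a shot noise built from edges gives a unique deterministic flow. Alternatively, one can use noise in the negative Sobolev space $H^{-r}(\TT^d)$. This succeeds for $r>(d-1)/2$, while for $r\le (d-1)/2$ a randomly placed ball defeats every noise distribution.
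\end{abstract}

\section{Introduction}

Rectified flow \cite{liu} and flow matching \cite{lipman,albergo} turn a noise sample, the \emph{seed}, into a data sample by solving an ODE. Their functional versions treat an image as an element of a space such as $L^2$, so that one model can be evaluated at every resolution. Functional flow matching \cite{kerrigan} rests on an absolute continuity assumption. Zhang and Scott \cite{zs} removed that assumption and proved that rectified flow has the correct marginals in any separable Hilbert space, as long as its initial value problem is well posed.

The theorem of \cite{zs} does not require the noise to be Gaussian. This freedom raises a question: \emph{given the data, is there some noise distribution, independent of the data, for which the ODE is well posed?} In finite dimensions, Gaussian noise serves for all bounded data. In function space, one might hope to repair any failure by adapting the noise to the data.

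In this work, we show that this is impossible for one of the simplest image models, the indicator function of a randomly placed shape. The reason is a conservation law. Along a rectified flow in $L^2$, the jump of the image at each point obeys a scalar linear ODE, so an edge can change its contrast but not its position. An edge absent from the seed can only be born at time zero, and we prove that such an edge is never determined by the seed. These statements need no regularity of the velocity field and only a first moment of the noise. They exclude all Gaussian noise for data with edges, and they lead to an obstruction for all noise when the gray levels are quantized. They also suggest how to build a noise that works.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:main} states the conservation law and the impossibility results. Section~\ref{sec:succeed} presents the two remedies, including the sharp Sobolev threshold. Section~\ref{sec:connections} treats other functional models, and Section~\ref{sec:conclusion} lists limitations. Proofs are given in Appendix~\ref{sec:proofs}.

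\section{Related work}\label{sec:related}

Existing well-posedness results in function space use Gaussian noise. They typically assume that the data lie in its Cameron--Martin space, or are Gaussian, or have a density with respect to a Gaussian measure. Such results were obtained for diffusion models in \cite{pidstrigach} and for stochastic interpolants in \cite{chen,yu}. Chen and Vanden-Eijnden \cite{chen} also show that the drift for Gaussian data blows up at time zero if the noise is smoother than the data. They recommend noise that is at least as rough as the data in Fourier decay. Shikhman \cite{shikhman} proves that discretized velocity targets converge in general, and that discretized flows converge under a mesh-uniform Lipschitz bound. We show that, for data with edges, the flows fail to converge for every Gaussian noise in $L^2$, however rough.

Non-Gaussian noise has been studied in finite dimensions, for example in \cite{yoon,zhou}. Closest in spirit to our conservation law, Lalanne et al.\ \cite{lalanne} observe that their random process flow carries the regularity of the source to the output, and they model a known discontinuity by building it into the source. Our results concern the exact velocity field, which can be very irregular, and edges at unknown positions. They show that building edges into the source is necessary.

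A classical obstruction valid for all noise is that the admissible translations of a measure on a Hilbert space lie in the range of a Hilbert--Schmidt operator \cite{skorohod}. This limits absolute continuity but does not decide well-posedness, as Theorem~\ref{thm:shot} and Proposition~\ref{prop:ffm} show. To our knowledge, no earlier result excludes a well-posed flow for all noise distributions at once. Our main external tools are the fine structure of functions of bounded variation \cite{afp} and Del Nin's theorem \cite{delnin} on the jump set of an arbitrary integrable function.

\section{Rectified flows of images with edges}\label{sec:main}

Let $\TT^d=\RR^d/\mathbb Z^d$ with $d\ge1$. Except in Section~\ref{sec:rough}, we take $\cH=L^2(\TT^d)$. The noise $X_0\sim\mu_0$ and the data $X_1\sim\mu_1$ are independent $\cH$-valued random variables with $\EE\norm{X_0}+\EE\norm{X_1}<\infty$. We write $X_t=tX_1+(1-t)X_0$, denote its law by $\mu_t$, and let
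\[
v(t,x)=\EE[X_1-X_0\mid X_t=x]
\]
be a jointly Borel version of the expected velocity.

\subsection{Definitions of flows and edges}

\begin{defi}\label{def:flow}
A \emph{flow} of $(X_0,X_1)$ is a process $Z$ such that, for all $t\in[0,1]$,
\[
Z_t=Z_0+\int_0^t v(u,Z_u)\,du,\qquad Z_t\sim\mu_t .
\]
It is \emph{deterministic} if it is almost surely a measurable function of $Z_0$. The pair $(X_0,X_1)$ is \emph{almost surely rectifiable} if every flow is deterministic.
\end{defi}

This definition does not depend on the version of $v$. A flow always exists, by the superposition principle \cite[Corollary 17]{zs}, \cite{stepanov}. A mixture of flows is a flow, so an almost surely rectifiable pair has exactly one flow in law. Rectifiability in the sense of \cite{zs} asks for a unique solution from every initial value (among absolutely continuous curves, as used in their proof), together with a continuous solution map. It implies almost sure rectifiability, so our negative results apply to it.

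It is convenient to put $s=t/(1-t)$ and $Y_s=Z_t/(1-t)$. Since $X_1-X_0=(X_1-X_t)/(1-t)$, the flow equation becomes
\begin{equation}\label{eq:Y}
Y_s=Y_0+\int_0^s m_u(Y_u)\,du,\qquad Y_s\overset{d}{=}X_0+sX_1,\qquad m_s(y)=\EE[X_1\mid X_0+sX_1=y].
\end{equation}

Next we define edges. Let $B_1$ be the unit ball of $\RR^d$. The \emph{blow-up} of $f\in L^1(\TT^d)$ at $p$ is the limit of $f(p+\rho\,\cdot)$ in $L^1(B_1)$ as $\rho\to0$, if it exists. If it is constant, $p$ is a \emph{Lebesgue point} of $f$.

\begin{defi}
If the blow-up of $f$ at $p$ equals $b+c\one\{x\cdot n>0\}$ for some $b,c\in\RR$ and unit vector $n$, set $j_f(p)=cn$. Otherwise set $j_f(p)=0$. The \emph{edge set}, or jump set, of $f$ is $J_f=\{p:j_f(p)\ne0\}$.
\end{defi}

Let $\sS$ denote $(d-1)$-dimensional Hausdorff measure. Inclusions and equalities between edge sets are understood up to $\sS$-null sets. For $f\in BV$, the jump part of the derivative $Df$ is the finite vector measure $D^jf=j_f\sS$.

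\begin{assumption}\label{ass:data}
The data satisfy the following conditions.
\begin{enumerate}
\item[(a)] $\norm{X_1}_\infty\le K$ for a constant $K$, and $X_1\in BV$ with $\EE|DX_1|(\TT^d)<\infty$.
\item[(b)] For each Lebesgue-null Borel set $N$, almost surely $\sS(J_{X_1}\cap N)=0$.
\item[(c)] $\PP(\sS(J_{X_1})>0)>0$.
\end{enumerate}
\end{assumption}

Condition (b) says that the edges have no preferred position. By Fubini's theorem, it holds for any random $BV$ image that is translated by an independent random vector with a density, however small the translation. Conditions (b) and (c) imply that $D^jX_1$ is not almost surely constant.

\subsection{The edge preserving property}

Our main theorem holds for an arbitrary noise distribution.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:data} hold, let $Z$ be any flow, and let $t,t'\in(0,1)$. Almost surely:
\begin{enumerate}
\item[(i)] $J_{Z_0}\subseteq J_{Z_t}=J_{Z_{t'}}$. If the noise lies in $BV$, then also $J_{Z_1}\subseteq J_{Z_t}$.
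\item[(ii)] If $Z'$ is a conditionally independent copy of $Z$ given $Z_0$, then $J_{Z_t}\cap J_{Z'_t}=J_{Z_0}$.
\item[(iii)] If $Z$ is deterministic, then $J_{Z_t}=J_{Z_0}$.
\end{enumerate}
In particular, if a deterministic flow exists, then $\mu_0$ and $\mu_1$ have a coupling under which every edge of the data is an edge of the noise.
\end{thm}

Part (ii) says that two runs from the same seed share no edge other than those of the seed. The proof begins by showing that the jump $h_s=j_{Y_s}(p)$ solves
\[
\dot h_s=\frac{\pi_s}{s}\,h_s,
\]
where $\pi_s\in[0,1]$ is the posterior probability, given $Y_s$, that the data have an edge at $p$. This gives (i). The difficulty lies at $s=0$, where the coefficient is not integrable and an edge can grow from nothing. For bounded data, such an edge must have $\pi_s\to1$ on logarithmic average as $s\to0$. The posterior at small times is asymptotically independent of the seed, so the seed cannot predict this edge.

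\subsection{Noise distributions that fail}

For Gaussian noise, the seed has no influence at all on the edges of the output.

\begin{thm}\label{thm:gauss}
Let Assumption~\ref{ass:data} hold and let $X_0$ be Gaussian in $L^2(\TT^d)$, with any mean and covariance. For every flow $Z$, the measure $D^jZ_1$ is a function of $Z_t$ for each $t>0$, and it is independent of $Z_0$. Hence no flow is deterministic.
\end{thm}

This is visible at finite resolution. Let $P_n$ be bounded finite-rank operators with $P_nf\to f$ for every $f\in\cH$, such as pixel averages or Fourier truncations. Call $X_1$ \emph{binary} if $X_1=\one_E$ for a random set $E$ with $0<|E|<1$.

\begin{cor}\label{cor:disc}
In the setting of Theorem~\ref{thm:gauss}, let $Z^n$ be any flow of $(P_nX_0,P_nX_1)$.
\begin{enumerate}
\item[(i)] If $Z^n_1=T_n(Z_0^n)$ for maps $T_n$, then no subsequence of $T_n(P_nX_0)$ converges in probability.
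\item[(ii)] If $X_1$ is binary, then $(Z^n_0,Z^n_1)$ converges in law to $\mu_0\otimes\mu_1$.
\end{enumerate}
\end{cor}

Thus the exact samplers have the right distribution at every resolution, but a fixed seed does not define a limiting image. Theorem~\ref{thm:main} suggests switching to a noise with edges. For quantized images, even this does not help.

\begin{thm}\label{thm:quant}
Let Assumption~\ref{ass:data} hold. Suppose that there is a Lebesgue-null Borel set $\cC\subset(0,\infty)$ such that, almost surely, $|j_{X_1}|\in\cC$ at $\sS$-almost every point of $J_{X_1}$. Then, for \textbf{every} noise distribution on $L^2(\TT^d)$, the pair $(X_0,X_1)$ is not almost surely rectifiable. If $X_1$ is binary, then $v(t,X_t)=X_1-X_0$ almost surely for almost every $t$.
\end{thm}

The hypothesis holds when the images take values in a fixed finite set of gray levels. For binary images, the independent coupling is already straight: the path-crossing functional $V((X_0,X_1))$ of \cite{liu,zs} vanishes, and the minimal training loss is zero. Yet the straight lines $X_t$ solve the ODE with an endpoint that is independent of their starting point.

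\begin{remark}\label{rem:hotel}
The failure in Theorem~\ref{thm:quant} is one of uniqueness: a deterministic flow may coexist with random ones. Let $X_1=\one_E$ be binary and take $X_0=\sum_{i\ge1}2^{-i}\one_{E_i}$ with independent copies $E_i$ of $E$. For $2^{-k}\le s\le2^{-k+1}$ if $k\ge2$, and for $s\ge1/2$ if $k=1$, set
\[
Y_s=\sum_{i<k}2^{-i}\one_{E_i}+s\one_{E_k}+\sum_{i>k}2^{-i+1}\one_{E_i}.
\]
This path is Lipschitz, starts at $X_0$, and satisfies $(Y_s,\dot Y_s)\overset{d}{=}(X_0+sX_1,X_1)$. By Theorem~\ref{thm:quant} it solves \eqref{eq:Y}. It is deterministic because the jumps of $X_0$ determine the sets $E_i$, as explained in Section~\ref{sec:shotproof}.
\end{remark}

\section{Noise distributions that succeed}\label{sec:succeed}

\subsection{Shot noise for random contrast}

An arbitrarily small random change of contrast removes the obstruction of Theorem~\ref{thm:quant}.

\begin{thm}\label{thm:shot}
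Let $\one_E$ be binary and satisfy Assumption~\ref{ass:data}. Let $X_1=A\one_E$, where $A$ is independent of $E$ and has a Lipschitz density with compact support in $(0,\infty)$. Fix $\gamma\in(0,1)$, and let $\{(a_i,E_i)\}$ be a Poisson process with intensity $a^{-1-\gamma}e^{-a}\,da\otimes\mathrm{Law}(E)$. With the noise
\[
X_0=\sum_i a_i\one_{E_i},
\]
the pair $(X_0,X_1)$ is almost surely rectifiable.
\end{thm}

Every Gaussian noise in $L^2$ fails for the same data, by Theorem~\ref{thm:gauss}. The flow in Theorem~\ref{thm:shot} keeps the shapes $E_i$ fixed and changes only their amplitudes.

\subsection{Distribution-valued noise}\label{sec:rough}

The second remedy is to leave the class of functions. We determine exactly how far one must go.

\begin{thm}\label{thm:threshold}
Let $r\ge0$ and $\cH=H^{-r}(\TT^d)$.
\begin{enumerate}
\item[(i)] If $r>(d-1)/2$, there is one Gaussian noise in $\cH$ for which $(X_0,X_1)$ is almost surely rectifiable whenever $\norm{X_1}_\infty+|DX_1|(\TT^d)$ is bounded by a constant.
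\item[(ii)] If $r\le(d-1)/2$, let $X_1$ be the indicator of a ball of radius $1/8$ with a uniformly distributed center. For every noise distribution on $\cH$, the process $\{X_t\}$ is itself a flow, so $(X_0,X_1)$ is not almost surely rectifiable.
\end{enumerate}
\end{thm}

Part (i) is an application of the known Cameron--Martin criterion \cite{pidstrigach,chen}. The new statement is (ii), which shows that no non-Gaussian design improves the exponent, even at the endpoint. For planar images, white noise works, whereas the Gaussian free field and every other noise in $H^{-1/2}$ fail. Noise that is much rougher than the data in Fourier decay can therefore still be too smooth.

\section{Connections to other functional models}\label{sec:connections}

Consider a nonlinear path $\alpha_tX_1+\beta_tX_0$ with $\alpha_0=0$, with $\beta_t>0$ for $t<1$, and with $\alpha_t/\beta_t$ having a positive derivative. Dividing by $\beta_t$ and setting $s=\alpha_t/\beta_t$ again gives \eqref{eq:Y}, possibly on a bounded interval. This covers the OT path of \cite{kerrigan} and variance preserving paths that start from pure noise. A flow on an initial interval can be continued by gluing it to any other flow, and the randomness in Theorems~\ref{thm:gauss}, \ref{thm:quant} and \ref{thm:threshold}(ii) is present on every initial interval. Hence neither a change of schedule nor early stopping avoids these results.

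Let $\mu_t^x$ be the law of $tx+(1-t)X_0$. Functional flow matching assumes $\mu_t^x\ll\mu_t$. For images with edges, no noise in $L^2$ meets this requirement.

\begin{prop}\label{prop:ffm}
Let Assumption~\ref{ass:data} hold and let $t\in(0,1)$. For every noise distribution on $L^2(\TT^d)$, the measures $\mu_t^x$ and $\mu_t$ are mutually singular for $\mu_1$-almost every $x$ with $\sS(J_x)>0$.
\end{prop}

Theorem~\ref{thm:shot} thus provides well-posed flows that lie outside the theory of \cite{kerrigan}.

\section{Conclusion and limitations}\label{sec:conclusion}

The freedom to choose the noise does not always make functional rectified flow well posed. In $L^2$, a deterministic flow takes its edges from the seed, and for quantized images no choice of noise gives uniqueness. Shot noise restores well-posedness for shapes with random contrast, and noise in $H^{-r}$ does so for all bounded families of $BV$ images exactly when $r>(d-1)/2$.

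Our results concern the exact velocity of the independent coupling. They do not cover dependent couplings or quantify the behavior of a trained network at a fixed resolution. The positive results give almost sure rectifiability, and we do not claim the continuous solution map assumed in \cite{zs}. Two cases remain open: contrast densities that are merely integrable in Theorem~\ref{thm:shot}, and the inclusion $J_{Z_1}\subseteq J_{Z_t}$ for non-Gaussian noise outside $BV$.

\appendix

\section{Proofs and remarks}\label{sec:proofs}

We work with the process $Y$ of \eqref{eq:Y}. Note that $Y_0=Z_0$ and $Y_1=2Z_{1/2}$, and that $Y_s/s=Z_t/t\to Z_1$ as $s\to\infty$.

\subsection{Definitions and technical lemmas}

Call a Borel set \emph{thin} if it is covered by countably many Lipschitz hypersurfaces, up to an $\sS$-null set. For $d=1$ this means countable. A thin set $\Gamma$ is Lebesgue null, the restriction $\sS\res\Gamma$ is $\sigma$-finite, and $\Gamma$ has a Borel unit normal defined $\sS$-almost everywhere. We use three facts.

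\begin{enumerate}
\item[(F1)] For every $f\in L^1(\TT^d)$, the set $J_f$ is thin \cite[Theorem 1.2]{delnin}.
\item[(F2)] Let $f\in BV$. Then $\sS$-almost every point outside $J_f$ is a Lebesgue point. If $\Gamma$ is thin with normal $n$, then $Df\res\Gamma=j_f\,\sS\res\Gamma$, and $j_f$ is parallel to $n$ at $\sS$-almost every point of $\Gamma$ \cite[Theorems 3.77 and 3.78]{afp}.
\item[(F3)] Let $F=\int f_\omega\,Q(d\omega)$, where $\int(\norm{f_\omega}+|Df_\omega|(\TT^d))\,Q(d\omega)<\infty$. Then $F\in BV$ and $DF=\int Df_\omega\,Q(d\omega)$. Hence, by (F2) and Fubini's theorem, $j_F=\int j_{f_\omega}\,Q(d\omega)$ holds $\sS$-almost everywhere on each thin set.
\end{enumerate}

Blow-ups are linear. In particular, $j_{f+g}(p)=j_f(p)$ whenever $p$ is a Lebesgue point of $g$.

\paragraph{Measurability.} The maps $(f,p)\mapsto f(p+\rho\,\cdot)\in L^1(B_1)$ are continuous, so the blow-up and $j_f(p)$ are Borel functions of $(f,p)$. On $BV$, the measure $|D^jf|=|Df|\res J_f$ is therefore a Borel kernel. If $B_\omega$ are the sections of a Borel set, then $\{\omega:\sS(B_\omega)>0\}$ is analytic by Frostman's lemma, and hence universally measurable. These remarks justify our uses of Fubini's theorem. Finite positive measures on $\TT^d$ carry the weak topology, which is Polish.

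\paragraph{Posterior samples.} Let $\Pi_s(y,\cdot)$ be a jointly Borel version of the law of $X_1$ given $X_0+sX_1=y$, so that $m_s(y)$ is its mean. Set
\[
\pi_s(y,p)=\Pi_s\big(y,\{\theta:p\in J_\theta\}\big).
\]
Given a flow, draw $\theta_s$ from $\Pi_s(Y_s,\cdot)$ using fresh randomness, and put $\xi_s=Y_s-s\theta_s$. Then $(\xi_s,\theta_s)\sim\mu_0\otimes\mu_1$.

\begin{lem}\label{lem:limits}
Consider any flow.
\begin{enumerate}
\item[(a)] For bounded Borel $F$ and $F'$, we have $\EE[F(Y_0)F'(\theta_s)]\to\EE F(X_0)\,\EE F'(X_1)$ as $s\to0$.
\item[(b)] For Borel $F$ with values in a Polish space, $F(\theta_s)\to F(Z_1)$ in probability as $s\to\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
As $s\to0$, the difference $\xi_s-Y_0=Y_s-Y_0-s\theta_s$ tends to zero in probability. As $s\to\infty$, $\theta_s=Y_s/s-\xi_s/s$ tends to $Z_1$ in probability. This proves both claims for continuous functions. The laws of $Y_0$ and $\theta_s$ do not depend on $s$, and $Z_1\sim\mu_1$, so Lusin's theorem extends the claims to Borel functions.
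\end{proof}

\begin{lem}\label{lem:posterior}
Let Assumption~\ref{ass:data} hold and fix $s>0$. Almost surely,
\begin{equation}\label{eq:read}
j_{X_0+sX_1}=s\,j_{X_1}\quad\sS\text{-a.e. on }J_{X_1},\qquad j_{X_0+sX_1}=j_{X_0}\quad\sS\text{-a.e. off }J_{X_1}.
\end{equation}
For almost every $y$ under the law of $X_0+sX_1$, we have $m_s(y)\in BV$ and
\begin{equation}\label{eq:jm}
j_{m_s(y)}=s^{-1}\pi_s(y,\cdot)\,j_y\qquad\sS\text{-a.e.}
\end{equation}
Moreover, $\norm{m_s(y)}_\infty\le K$ and $\EE|Dm_s(X_0+sX_1)|(\TT^d)\le\EE|DX_1|(\TT^d)$.
\end{lem}

\begin{proof}
The non-Lebesgue points of $X_0$ form a Lebesgue-null set. By independence and Assumption~\ref{ass:data}(b), $\sS$-almost every point of $J_{X_1}$ is a Lebesgue point of $X_0$. This gives the first identity in \eqref{eq:read}, and (F2) gives the second.

It follows that, for almost every $y$ and $\Pi_s(y,\cdot)$-almost every $\theta$, we have $j_\theta=s^{-1}\one_{J_\theta}j_y$ $\sS$-almost everywhere. By (F3), $m_s(y)\in BV$ and \eqref{eq:jm} holds on $J_y\cup J_{m_s(y)}$, which is thin by (F1). Both sides vanish off this set. The two bounds follow from Jensen's inequality.
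\end{proof}

\subsection{From the flow equation to the evolution of jumps}

Put $W_s=Y_s-Y_0$. The next lemma transfers \eqref{eq:jm} to trajectories. Some care is needed because $Y_0$ is only in $L^2$.

\begin{lem}\label{lem:evolution}
Let Assumption~\ref{ass:data} hold. Almost surely along any flow, every $W_s$ lies in $BV$, and there are a thin set $\Gamma$ and a function $h:[0,\infty)\times\Gamma\to\RR^d$ with the following properties.
\begin{enumerate}
\item[(a)] For every $s\ge0$, we have $J_{Y_s}\subseteq\Gamma$ and $j_{Y_s}=j_{Y_0}+j_{W_s}$ $\sS$-almost everywhere. On $\Gamma$, $j_{Y_s}=h(s,\cdot)$ $\sS$-almost everywhere.
\item[(b)] For $\sS$-almost every $p\in\Gamma$, the function $h(\cdot,p)$ is $2K$-Lipschitz, and
\begin{equation}\label{eq:h}
h(s,p)=h(1,p)\exp\Big(\int_1^s\pi_u(Y_u,p)\,\frac{du}{u}\Big)\qquad\text{for all }s>0.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
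Write $m_u$ for $m_u(Y_u)$. By Lemma~\ref{lem:posterior} and Fubini's theorem, almost surely $u\mapsto|Dm_u|(\TT^d)$ is locally integrable and \eqref{eq:jm} holds at $y=Y_u$ for almost every $u$. Fix such a path. By (F3), $W_s\in BV$, and on each thin set
\[
j_{W_s}(p)=w(s,p):=\int_0^sj_{m_u}(p)\,du\qquad\text{for }\sS\text{-a.e. }p.
\]
Since $|j_{m_u}|\le2K$, the function $w(\cdot,p)$ is $2K$-Lipschitz.

Let $\Gamma$ be the union of $J_{Y_0}$ and the sets $J_{W_q}$ with $q>0$ rational. It is thin. Fix $s$. At almost every point of the thin set $J_{W_s}\setminus\Gamma$, we have $w(q,p)=0$ for all rational $q$, and so $w(s,p)=0$. Hence $J_{W_s}\subseteq\Gamma$. By (F2), $j_{Y_s}=j_{Y_0}=0$ almost everywhere off $\Gamma$.

Let $n$ be the normal of $\Gamma$. Let $\Gamma_1$ be the set of $p\in\Gamma$ at which $Y_0$ has a blow-up $b+c\one\{x\cdot n(p)>0\}$, where $c=0$ is allowed. By (F2), each $W_s$ has a blow-up of this form at almost every point of $\Gamma$. Therefore $j_{Y_s}=j_{Y_0}+j_{W_s}$ almost everywhere on $\Gamma_1$.

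Now consider $\Gamma\setminus\Gamma_1$. For almost every $(u,p)$ with $p\in\Gamma$ and $j_{m_u}(p)\ne0$, identity \eqref{eq:jm} and (F2) show that $j_{Y_u}(p)$ is nonzero and parallel to $n(p)$. Then $Y_0=Y_u-W_u$ has a blow-up of the form above, so $p\in\Gamma_1$. Consequently $w(\cdot,p)=0$ for almost every $p\in\Gamma\setminus\Gamma_1$. For each $s$, almost every such point is a Lebesgue point of $W_s$, and the identity $j_{Y_s}=j_{Y_0}+j_{W_s}$ holds there as well.

Set $h=j_{Y_0}+w$. This proves (a). By \eqref{eq:jm}, $\partial_sh=s^{-1}\pi_s(Y_s,p)\,h$ for almost every $(s,p)$. Solving this linear equation gives (b).
\end{proof}

Because $0\le\pi_u\le1$, equation \eqref{eq:h} shows that $|h(s,p)|/s$ is nonincreasing in $s$.

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{(i)} By \eqref{eq:h}, $h(\cdot,p)$ either vanishes on all of $(0,\infty)$ or vanishes nowhere on it. If $h(0,p)\ne0$, the second alternative holds by continuity. This proves the first assertion.

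Suppose that the noise is in $BV$. Then $Y_1\in BV$. For $\varepsilon>0$ and $f\in BV$, let $F(f)=\sS\res\{|j_f|>\varepsilon\}$, a finite measure. For $s\ge1$, \eqref{eq:read} gives $|j_{\theta_s}|\le|j_{Y_s}|/s\le|j_{Y_1}|$ almost everywhere, so $F(\theta_s)\le F(Y_1)$. By Lemma~\ref{lem:limits}(b), $F(Z_1)\le F(Y_1)$. Letting $\varepsilon\to0$ gives $J_{Z_1}\subseteq J_{Y_1}$.

\textbf{(ii)} By (i), it suffices to show that $(J_{Y_1}\cap J_{Y_1'})\setminus J_{Y_0}$ is $\sS$-null. Define the measures of newly created edges
\[
\lambda=|j_{Y_1}|\,\sS\res(\TT^d\setminus J_{Y_0}),\qquad\lambda'=|j_{Y_1'}|\,\sS\res(\TT^d\setminus J_{Y_0}),\qquad\nu=\lambda\wedge\lambda'.
\]
By Lemma~\ref{lem:evolution}(a), $\lambda=|D^jW_1|\res(\TT^d\setminus J_{Y_0})$. So $\lambda$, and likewise $\lambda'$, is a random measure with finite expected mass. We must show that $\nu=0$. We compute $\EE\,\nu(J_{\theta_u})$ for small $u$ in two ways, where $\theta_u$ is the posterior sample for $Y_u$.

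First, for $\lambda$-almost every $p$ we have $h(0,p)=0$ and $h(1,p)\ne0$. Thus $|h(s,p)|\le2Ks$, and \eqref{eq:h} gives
\[
|h(1,p)|\exp\Big(\int_s^1\big(1-\pi_u(Y_u,p)\big)\frac{du}{u}\Big)=\frac{|h(s,p)|}{s}\le2K.
\]
Hence $\int_0^1(1-\pi_u(Y_u,p))\,du/u<\infty$. Since $\EE\,\nu(J_{\theta_u})=\EE\int\pi_u(Y_u,p)\,\nu(dp)$, dominated convergence yields
\begin{equation}\label{eq:lower}
\lim_{\varepsilon\to0}\frac1{\log(1/\varepsilon)}\int_\varepsilon^1\EE\,\nu(J_{\theta_u})\,\frac{du}{u}=\EE\,\nu(\TT^d).
\end{equation}

Second, define the overlap of two finite measures by
\[
O(\lambda_1,\lambda_2)=(\lambda_1\wedge\lambda_2)(\TT^d)=\inf_{\varphi\in C(\TT^d;[0,1])}\Big(\int\varphi\,d\lambda_1+\int(1-\varphi)\,d\lambda_2\Big).
\]
As an infimum of continuous functions, $O$ is upper semicontinuous. For $u\le1$, we have $|j_{\theta_u}|=|j_{Y_u}|/u\ge|j_{Y_1}|$ almost everywhere on $J_{\theta_u}$. Therefore $\lambda\res J_{\theta_u}\le|D^j\theta_u|$, and
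\[
\nu(J_{\theta_u})\le O(\lambda',|D^j\theta_u|).
\]
Given $Y_0$, the measure $\lambda'$ is independent of $\theta_u$. For bounded continuous $f$ and $g$, apply Lemma~\ref{lem:limits}(a) with $F(Y_0)=\EE[f(\lambda')\mid Y_0]$ and $F'(\theta)=g(|D^j\theta|)$. It shows that $(\lambda',|D^j\theta_u|)$ converges in law, as $u\to0$, to $(\lambda',|D^jX_1|)$ with $X_1$ independent of $\lambda'$. The overlaps are bounded by the integrable variable $\lambda'(\TT^d)$. The portmanteau theorem gives
\[
\limsup_{u\to0}\EE\,\nu(J_{\theta_u})\le\EE\,O(\lambda',|D^jX_1|)=0.
\]
The last equality holds by Assumption~\ref{ass:data}(b), since $\lambda'$ is carried by a Lebesgue-null set. Comparison with \eqref{eq:lower} shows that $\nu=0$ almost surely.

\textbf{(iii)} If $Z$ is deterministic, then $Z'=Z$ in (ii). Finally, $(Y_0,\theta_1)$ is a coupling of $\mu_0$ and $\mu_1$, and $J_{\theta_1}\subseteq J_{Y_1}=J_{Y_0}$ by \eqref{eq:read}.
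\end{proof}

\subsection{Gaussian noise}

We first show that a Gaussian field has edges only in fixed places. The proof uses rotation invariance, as in Fernique's proof of the Gaussian zero--one law.

\begin{lem}\label{lem:gauss}
If $X_0$ is Gaussian in $L^2(\TT^d)$, there is a deterministic Lebesgue-null Borel set $N_0$ such that $J_{X_0}\subseteq N_0$ almost surely.
\end{lem}

\begin{proof}
We may assume that $X_0$ is centered, by adding the non-Lebesgue points of its mean to $N_0$. Let $N_0$ be the set of points that have positive probability of not being a Lebesgue point of $X_0$. It is Lebesgue null by Fubini's theorem.

Let $\xi$ and $\xi'$ be independent copies of $X_0$. Condition on $\xi$ and apply Fubini's theorem to $\sS\res J_\xi$, which is $\sigma$-finite by (F1). We find that $\sS$-almost every point of $J_\xi\setminus N_0$ is a Lebesgue point of $\xi'$. Such a point is an edge point of both $\zeta=(\xi+\xi')/\sqrt2$ and $\zeta'=(\xi-\xi')/\sqrt2$. But $\zeta$ and $\zeta'$ are also independent copies of $X_0$, so the same argument shows that $(J_\zeta\cap J_{\zeta'})\setminus N_0$ is $\sS$-null. Hence $J_\xi\setminus N_0$ is $\sS$-null.
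\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
By Lemma~\ref{lem:gauss}, Assumption~\ref{ass:data}(b) and \eqref{eq:read}, for each $s>0$ we have almost surely
\begin{equation}\label{eq:decode}
j_{\theta_s}=s^{-1}\one_{N_0^c}\,j_{Y_s}\qquad\sS\text{-a.e.}
\end{equation}
Thus $\pi_s(Y_s,\cdot)=1$ almost everywhere on $J_{Y_s}\setminus N_0$. By \eqref{eq:h}, $h(s,p)=s\,h(1,p)$ for almost every $p\in\Gamma\setminus N_0$. Consequently, for each $s>0$, almost surely
\[
D^j\theta_s=\Lambda:=j_{Y_1}\,\sS\res N_0^c .
\]
By \eqref{eq:decode}, $\Lambda$ is a function of $Y_s$. Test $\Lambda$ against a countable dense family of continuous vector fields. Letting $s\to\infty$ in Lemma~\ref{lem:limits}(b) gives $\Lambda=D^jZ_1$. Letting $s\to0$ in Lemma~\ref{lem:limits}(a) shows that $\Lambda$ is independent of $Y_0$. Since $\Lambda\overset{d}{=}D^jX_1$ is not constant, it is not a function of $Y_0$.
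\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:disc}]
We use the standard stability argument for superposition solutions (see \cite{ac}) to show that the laws of $Z^n$ are tight in $C([0,1];\cH)$ and that every limit point is a flow.

The operators $P_n$ are uniformly bounded. The velocity of the $n$-th pair satisfies
\[
v^n(t,P_nX_t)=\EE[P_nv(t,X_t)\mid P_nX_t].
\]
Hence the speeds $\norm{\dot Z^n_t}$ are uniformly integrable with respect to $\PP\otimes dt$, and the paths are equicontinuous in probability. Each marginal $Z^n_t$ converges in law to $\mu_t$. Tightness follows.

Let $Z$ be a limit point. Given $\varepsilon>0$, choose a bounded continuous field $b$ with $\int_0^1\EE\norm{(v-b)(t,X_t)}\,dt<\varepsilon$. By Jensen's inequality,
\[
\EE\sup_t\Big\|Z^n_t-Z^n_0-\int_0^tb(u,Z^n_u)\,du\Big\|\le\int_0^1\EE\norm{P_nv(t,X_t)-b(t,P_nX_t)}\,dt.
\]
The right side converges to a limit below $\varepsilon$. The functional inside the left expectation is continuous and nonnegative on path space, so its expectation for $Z$ is at most $\varepsilon$. Replacing $b$ by $v$ costs at most another $\varepsilon$, because $Z_t\sim\mu_t$. Hence $Z$ is a flow.

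If a subsequence of $T_n(P_nX_0)$ converged in probability, then some limit flow would have $Z_1$ equal to a function of $Z_0$. This contradicts Theorem~\ref{thm:gauss} and proves (i). A binary image is determined by $D\one_E=D^j\one_E$. For binary data, Theorem~\ref{thm:gauss} therefore shows that every limit flow has independent endpoints, which proves (ii).
\end{proof}

\subsection{Arbitrary noise}

\begin{proof}[Proof of Theorem~\ref{thm:quant}]
Fix $\xi\in L^2$. For each $p\in J_\xi$, the set $\{s>0:|j_\xi(p)|\in s\cC\}$ is Lebesgue null. By (F1) and Fubini's theorem, the set $\{p:|j_\xi(p)|\in s\cC\}$ is $\sS$-null for almost every $s$. Integrating over $\xi\sim\mu_0$ and using \eqref{eq:read}, we obtain the following. For almost every $s$, almost surely,
\[
j_{X_1}=s^{-1}j_y\,\one\{|j_y|\in s\cC\}\quad\sS\text{-a.e.},\qquad\text{where }y=X_0+sX_1 .
\]
Thus $D^jX_1$ is a function of $X_t$ for almost every $t$. In the binary case, $X_1$ and hence $X_0$ are then functions of $X_t$, so $v(t,X_t)=X_1-X_0$.

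In general, choose a Borel set $B\subset BV$, defined by a condition on $D^jf$ alone, with $0<\mu_1(B)<1$. Condition the pair on $X_1\in B$, and separately on $X_1\notin B$. The noise keeps its law and remains independent of the data. Since these events are determined by $X_t$ for almost every $t$, $v$ is a version of the expected velocity of both conditioned pairs. Take a flow of each, and mix them with weights $\mu_1(B)$ and $1-\mu_1(B)$. The result is a flow of $(X_0,X_1)$ in which the nontrivial event $\{Z_1\in B\}$ is independent of $Z_0$. It is not deterministic.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ffm}]
Draw $x\sim\mu_1$ independently of $(X_0,X_t)$. By Assumption~\ref{ass:data}(b), $\sS$-almost every point of $J_x$ is a Lebesgue point of both $X_0$ and $X_t$. For almost every $x$ with $\sS(J_x)>0$, the set $\{y:J_x\subseteq J_y\}$ therefore has $\mu_t^x$-measure one and $\mu_t$-measure zero.
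\end{proof}

\subsection{Shot noise}\label{sec:shotproof}

Call a countable family $\{(a_i,E_i)\}$ \emph{admissible} if it has the following properties: the $a_i$ are positive and distinct, $0<|E_i|<1$, the edge sets $J_{\one_{E_i}}$ are pairwise disjoint up to $\sS$-null sets, and $\sum_ia_i(1+|D\one_{E_i}|(\TT^d))<\infty$. For $y=\sum_ia_i\one_{E_i}$ we then have $j_y=a_ij_{\one_{E_i}}$ almost everywhere on $J_{\one_{E_i}}$, and $j_y=0$ almost everywhere else. So $j_y$ determines the family. The amplitudes are the values $a>0$ with $\sS\{|j_y|=a\}>0$, and $D\one_{E_i}=a_i^{-1}j_y\,\sS\res\{|j_y|=a_i\}$. By the Lusin--Souslin theorem, the family is a Borel function of $y$.

\begin{proof}[Proof of Theorem~\ref{thm:shot}]
The Poisson family is almost surely admissible, and it remains so after adding the point $(sA,E)$. Indeed, summability follows from $\gamma<1$, and disjointness follows from Assumption~\ref{ass:data}(b). Also $\EE\norm{X_0}\le\EE\sum_ia_i<\infty$.

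\textbf{1. The posterior.} Let $q$ be the density of $A$, supported in $[z_-,z_+]\subset(0,\infty)$, and let $\psi(z)=z^{1+\gamma}q(z)$. The ratio of the density of $sA$ to the Poisson intensity is
\[
g_s(a)=s^\gamma\psi(a/s)e^a .
\]
The Mecke formula \cite[Theorem 4.1]{lp} states that $\EE\sum_{x\in\eta}f(\eta,x)=\int\EE f(\eta+\delta_x,x)\,\kappa(dx)$ for a Poisson process $\eta$ of intensity $\kappa$ and $f\ge0$. Applied with the weight $g_s$, it shows two things. The law of $X_0+sX_1$ has density $G_s(y)=\sum_ig_s(a_i)$ with respect to $\mu_0$. Given $y$, the added point is $(a_i,E_i)$ with probability $g_s(a_i)/G_s(y)$. Consequently
\begin{equation}\label{eq:pi}
\pi_s(y,p)=\frac{g_s(|j_y(p)|)}{G_s(y)}\quad\sS\text{-a.e. on }J_y,\qquad\EE\frac1{G_s(X_0+sX_1)}\le1.
\end{equation}
Fix a horizon $s_*<\infty$. For $s\le s_*$, the function $x\mapsto g_s(e^x)$ is bounded by $Cs^\gamma$ and is $Cs^\gamma$-Lipschitz. Below, constants may depend on $s_*$ and on the sample paths.

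\textbf{2. Reduction to amplitudes.} Let $Y$ be a flow with $Y_0=\sum_ia_i\one_{E_i}$, and write $G(s)=G_s(Y_s)$. By \eqref{eq:pi},
\[
I(s):=\int_0^s\frac{u^{\gamma-1}}{G(u)}\,du<\infty\qquad\text{almost surely.}
\]
By Lemma~\ref{lem:evolution} and \eqref{eq:pi}, for almost every $p\in\Gamma$ the vector $h(s,p)$ keeps its direction, and its length solves
\begin{equation}\label{eq:amp}
\dot a=\frac{a\,g_s(a)}{s\,G(s)}.
\end{equation}
The right side is Lipschitz in $a$ with constant $Cs^{\gamma-1}/G(s)$, which is integrable down to $s=0$. Hence the solution from $0$ stays at $0$, and solutions from distinct values stay distinct. Let $a_i(s)$ be the solution from $a_i$. Then $j_{Y_s}=a_i(s)j_{\one_{E_i}}$ on $J_{\one_{E_i}}$ and $j_{Y_s}=0$ elsewhere. For almost every $s$, $Y_s$ is the sum of an admissible family, which we read off from its jumps:
\begin{equation}\label{eq:sum}
Y_s=\sum_ia_i(s)\one_{E_i},\qquad G(s)=\sum_ig_s(a_i(s)).
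\end{equation}

\textbf{3. Counting active shapes.} By \eqref{eq:amp}, $0\le\log(a_i(s)/a_i)\le CI(s)$ for all $i$. The strong law for Poisson processes gives $a^\gamma\,\#\{i:a_i\ge a\}\to1/\gamma$ as $a\to0$. Therefore
\[
N(s):=\#\{i:a_i(s)\in[sz_-,sz_+]\}\le Cs^{-\gamma}\qquad(s\le s_*).
\]
Choose an interval $[z_1,z_2]$ on which $\psi$ is bounded away from zero. Since $I(s)\to0$, at least $cs^{-\gamma}$ of the $a_i(s)$ lie in $[sz_1,sz_2]$ for small $s$. By \eqref{eq:sum}, $G(s)\ge c>0$ for almost every small $s$. Using this bound near zero and the trivial bound $g_s(a_i(s))\le G(s)$ elsewhere, we get
\begin{equation}\label{eq:weight}
g_s(a_i(s))/G(s)\le Cs^\gamma\qquad\text{for all }i\text{ and almost every }s\le s_*.
\end{equation}

\textbf{4. Uniqueness.} Let $\tilde Y$ be a conditionally independent copy of $Y$ given $Y_0$, and mark its quantities with a tilde. The function $\delta(s)=\sup_i|\log a_i(s)-\log\tilde a_i(s)|$ is bounded on $[0,s_*]$. Write $g_i=g_s(a_i(s))$ and $\tilde g_i=g_s(\tilde a_i(s))$. Then
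\[
|g_i-\tilde g_i|\le Cs^\gamma\delta,\qquad|G-\tilde G|\le Cs^\gamma(N+\tilde N)\,\delta\le C\delta .
\]
Together with \eqref{eq:weight}, these give
\[
\Big|\frac{g_i}{G}-\frac{\tilde g_i}{\tilde G}\Big|\le\frac{|g_i-\tilde g_i|}{G}+\frac{\tilde g_i}{\tilde G}\,\frac{|G-\tilde G|}{G}\le\frac{Cs^\gamma\delta}{G}.
\]
By \eqref{eq:amp}, $\delta(s)\le C\int_0^s\delta(u)\,dI(u)$, and Gronwall's inequality yields $\delta=0$. By \eqref{eq:sum} and continuity, $Y=\tilde Y$. A process that equals its conditionally independent copy given $Y_0$ is a function of $Y_0$.
\end{proof}

\subsection{The Sobolev threshold}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(i)]
Choose $\tau$ with $d/2-r<\tau<1/2$. The centered Gaussian measure with Cameron--Martin space $V=H^\tau(\TT^d)$ is carried by $H^{-r}$, because $\tau+r>d/2$. The inequality
\[
\norm{f(\cdot+z)-f}_{L^2}^2\le2\norm f_\infty\,|Df|(\TT^d)\,|z|
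\]
shows that $\norm{X_1}_V\le R$ for a constant $R$.

We recall the argument of \cite{pidstrigach,chen} for such data. Let $\langle\theta,y\rangle_V$ denote the limit of the Fourier partial sums of the inner product. For $\mu_0$-almost every $y$, it exists for $\mu_1$-almost every $\theta$ and has all exponential moments under $\mu_1$. The set of these $y$ is invariant under translation by $V$. On this set, the Cameron--Martin and Bayes formulas give a version of the posterior,
\[
\Pi_s(y,d\theta)\propto\exp\big(s\langle\theta,y\rangle_V-\tfrac12s^2\norm\theta_V^2\big)\,\mu_1(d\theta).
\]
Thus $w\mapsto m_s(y+w)$ maps $V$ into its ball of radius $R$. Its derivative is $s$ times a posterior covariance, so it is $sR^2$-Lipschitz. For any flow, $W_s=Y_s-Y_0$ solves $\dot W_s=m_s(Y_0+W_s)$ in $V$ with $W_0=0$. This equation has a unique solution, so the flow is deterministic.
\end{proof}

For part (ii), we correlate the observation with the ball itself. This concentrates the information along the whole edge into a point singularity. The following lemma adapts the argument of \cite{delnin} to such singularities.

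\begin{lem}\label{lem:points}
Let $d\ge2$, $\Phi(x)=x_1/|x|$ and $f\in L^1(\TT^d)$. There are only countably many points at which $f$ has a blow-up $b+a\Phi$ with $a\ne0$.
\end{lem}

\begin{proof}
Let $c_*=\min_{|e|=1/2}\int_{B_{1/2}}|\Phi(x+e)-\Phi(x)|\,dx$. The integral is continuous in $e$. It is positive because $\Phi(\cdot+e)$ is continuous at the origin, whereas $\Phi$ has a nonconstant blow-up there. So $c_*>0$.

For rational $b$ and $a\ne0$ and an integer $k\ge4$, let $P$ be the set of $p$ such that
\[
\norm{f(p+\rho\,\cdot)-b-a\Phi}_{L^1(B_1)}<|a|c_*/2\qquad\text{for all }\rho<1/k.
\]
Each point in the statement belongs to one of these countably many sets. Suppose that $p,p'\in P$ satisfy $p'=p+\rho e$ with $|e|=1/2$ and $0<\rho<1/k$. Then $f(p'+\rho x)=f(p+\rho(x+e))$, and the triangle inequality on $B_{1/2}$ gives $|a|c_*<|a|c_*$. This is impossible. So the points of $P$ are at least $1/(2k)$ apart, and $P$ is finite.
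\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(ii)]
For $d=1$ we have $r=0$, and Theorem~\ref{thm:quant} applies. Let $d\ge2$. Let $B$ be the ball of radius $R=1/8$ about the origin, and write $X_1=\one_B(\cdot-U)$. Define
\[
Tf=\partial_1(f*\one_B).
\]
The Fourier coefficients of $\one_B$ are $O(|k|^{-(d+1)/2})$, so the multiplier of $T$ is $O(|k|^{-(d-1)/2})$. Hence $T$ maps $H^{-r}$ boundedly into $L^2$ for $r\le(d-1)/2$.

Let $\omega$ be the volume of the unit ball of $\RR^{d-1}$. For $|x|\le2R$, the overlap of two balls is $(\one_B*\one_B)(x)=2\omega\int_{|x|/2}^R(R^2-z^2)^{(d-1)/2}\,dz$, and it vanishes otherwise. Therefore $TX_1=g(\cdot-U)$, where
\[
g(x)=-\omega\big(R^2-|x|^2/4\big)_+^{(d-1)/2}\,\Phi(x).
\]
The function $g$ is continuous away from the origin. Its blow-up at the origin is $-c_0\Phi$, with $c_0=\omega R^{d-1}$.

Call $p$ an $s$-point of $f$ if the blow-up of $f$ at $p$ is $b-sc_0\Phi$ for some $b$. By Lemma~\ref{lem:points}, each realization of $TX_0$ has an $s$-point for only countably many $s>0$. The set of pairs $(f,s)$ for which an $s$-point exists is analytic. So Fubini's theorem shows that, for almost every $s$, the function $TX_0$ almost surely has no $s$-point. Fix such an $s$ and consider
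\[
T(X_0+sX_1)=TX_0+s\,g(\cdot-U).
\]
Almost surely $U$ is a Lebesgue point of $TX_0$, so $U$ is an $s$-point of this function. It has no other $s$-point, because $g(\cdot-U)$ is continuous elsewhere.

Thus $U$, and with it $(X_0,X_1)$, is a function of $X_t$ for almost every $t$. It follows that $v(t,X_t)=X_1-X_0$, so $\{X_t\}$ is a flow. Its endpoint is nonconstant and independent of its starting point, so it is not deterministic.
\end{proof}

\end{document}
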